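# EXACT ERROR CRITERIA FOR THE CLUSTER POINTS OF HYBRID PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which error tolerances $\|e_n\|\le\delta_n$ guarantee that all weak cluster points of the hybrid proximal point algorithm are solutions. We assume that a solution exists, the resolvent parameter is fixed and the relaxation parameters do not degenerate. We do not assume that the iterates are bounded. In finite dimensions, with steepest-descent weights decreasing to zero, the necessary and sufficient condition is $\delta_n\to0$. In infinite dimensions, for the classical algorithm and for the class of hybrid algorithms with a constant inner relaxation parameter and weights $O(1/n)$, it is
$$\sum_{m\ge1}\Big(\frac{\delta_{n-1}+\dots+\delta_{n-m}}{m}\Big)^2\to0 .$$
If the inner parameter may vary slowly, the condition in infinite dimensions becomes $\sum\delta_n<\infty$. We also find, up to constant factors and for every tolerance sequence, the worst-case residual of the inexact Krasnosel'skii–Mann iteration in an infinite dimensional Hilbert space, with parameters bounded away from $0$ and $1$.

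**Key Words and Phrases:** Maximal monotone operator, nonexpansive mapping, proximal point algorithm, nonsummable errors, unbounded iterates, asymptotic regularity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$. Fix $c>0$, and put $J_c=(I+cT)^{-1}$ and $\Omega=T^{-1}(0)$. The inexact proximal point algorithm, with relaxation, is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_cx_n+e_n,\qquad \|e_n\|\le\delta_n. \tag{1.1}$$
If $\Omega\neq\emptyset$, $0<a\le\alpha_n\le1$ and $\sum\delta_n<\infty$, it converges weakly to a zero of $T$. This is due to Rockafellar [10] and to Eckstein and Bertsekas [6].

Ceng and Ho [5] added a nonexpansive mapping $A:H\to H$ and sought a point of $S=\mathrm{Fix}(A)\cap\Omega$ by the hybrid algorithm
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_cy_n+e_n,\qquad\|e_n\|\le\delta_n.\end{cases}\tag{1.2}$$
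Here $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $0<\mu<2\eta/\kappa^2$. For $A=I$ and $\lambda_n=0$ this is (1.1). Throughout, we assume that for some $a>0$
$$S\ne\emptyset,\qquad a\le\alpha_n\le1,\qquad a\le\beta_n\le1-a,\qquad 0\le\lambda_n\le1,\quad\lambda_n\to0. \tag{P}$$

Yao and Noor [15] proposed replacing summability of the errors by $\|e_n\|\to0$. Ceng and Ho observed that the argument requires $\{x_n\}$ to be bounded, and they stated weak convergence under that hypothesis in [5, Theorem 3.1]. This conclusion is still too strong. For $H=\mathbb R$, $T=0$, $A=I$ and $\lambda_n=0$, the sequence $x_n=\sin\sqrt n$ satisfies (1.2) with $e_n\to0$. The same data show that convergence for all errors within the tolerances forces $\sum\delta_n<\infty$.

Only the last step of the proof in [5] fails. The earlier steps, based on Suzuki's lemma [11], correctly show that for a bounded sequence
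$$\text{every weak cluster point of }\{x_n\}\text{ belongs to }S. \tag{C}$$
This is the conclusion that can survive nonsummable errors. However, nonsummable tolerances never guarantee boundedness. We therefore ask which tolerances imply (C) when boundedness is not assumed.

Call $\{\delta_n\}$ *safe* for a class of parameters if (C) holds for all parameters in the class, all data satisfying (P), all starting points and all errors with $\|e_n\|\le\delta_n$. Put $\delta_k=0$ for $k<0$ and
$$\Lambda_n=\Big[\sum_{m=1}^\infty\Big(\frac{\delta_{n-1}+\dots+\delta_{n-m}}m\Big)^2\Big]^{1/2}. \tag{1.3}$$
Theorems 3.1, 3.3 and 3.4 give the following answer.

| Space | Class of parameters | $\{\delta_n\}$ is safe if and only if |
|---|---|---|
| $1\le\dim H<\infty$ | $\lambda_n$ nonincreasing | $\delta_n\to0$ |
| $\dim H=\infty$ | $\beta_n$ constant, $\lambda_n=O(1/n)$ | $\Lambda_n\to0$ |
| $\dim H=\infty$ | $\beta_{n+1}-\beta_n\to0$, $\sup\alpha_n<1$ | $\sum\delta_n<\infty$ |

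The first two criteria are also exact for the classical algorithm (1.1). The third class is that of [5, Theorem 3.1]. For nonincreasing tolerances, $\Lambda_n\to0$ means $\sqrt n\,\delta_n\to0$. Whenever a criterion fails, we construct a *strong* cluster point outside $S$.

The closest earlier result known to us is that of Bravo, Cominetti and Pavez-Signé [4] on inexact Krasnosel'skii–Mann iterations in Banach spaces. For parameters away from $0$ and $1$, it bounds the contribution of the errors to the residual by a multiple of $\sum_{k<n}\delta_k/\sqrt{n-k}$. This already yields the sufficiency of $\sqrt n\,\delta_n\to0$ for (1.1). Their quantity is an $\ell^1$ sum over dyadic time scales, and $\Lambda_n$ is equivalent to the corresponding $\ell^2$ sum. Theorem 3.2 shows that $\Lambda_n$ is the exact order in Hilbert space.

Other treatments of nonsummable errors use coercivity [16], Tikhonov regularization [9] or anchoring [14]. For smooth gradient methods, Bertsekas and Tsitsiklis [3] removed the boundedness assumption when the errors are controlled by square summable step sizes.

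We use the following notation:

- $t_+=\max\{t,0\}$.
- $\mathbb C$ is regarded as a real Euclidean plane, with imaginary unit $\mathrm i$.

## 2. Preliminaries

For $0<\nu<1$, a mapping is *$\nu$-averaged* if it equals $(1-\nu)I+\nu N$ with $N$ nonexpansive. The following facts can be found in [1, 8].

**Lemma 2.1.** *(i) (Kirszbraun) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

*(ii) (Minty) A mapping $J:H\to H$ is the resolvent $J_c$ of a maximal monotone operator if and only if it is $\frac12$-averaged.*

*(iii) The composition of a $\nu_1$-averaged and a $\nu_2$-averaged mapping is $\frac{\nu_1+\nu_2-2\nu_1\nu_2}{1-\nu_1\nu_2}$-averaged. If the two mappings have a common fixed point, the fixed points of the composition are exactly the common ones.*

*(iv) If $N$ is nonexpansive and $x_n-Nx_n\to0$, then every weak cluster point of $\{x_n\}$ is fixed by $N$.*

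Hence $U_\beta=J_c((1-\beta)I+\beta A)$ is $\frac1{2-\beta}$-averaged and $\mathrm{Fix}(U_\beta)=S$. Put $M_{\alpha,\beta}=(1-\alpha)I+\alpha U_\beta$.

By a lemma of Yamada [13], $A-\lambda\mu FA$ is $(1-\lambda\tau)$-Lipschitzian for $0\le\lambda\le1$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}>0$. Thus, for $p\in S$ and $r_n=\|x_n-p\|$, algorithm (1.2) satisfies
$$r_{n+1}\le(1-\tau\alpha_n\beta_n\lambda_n)r_n+\alpha_n\beta_n\lambda_n\mu\|Fp\|+\delta_n, \tag{2.1}$$
$$r_n\le\max\{r_0,\mu\|Fp\|/\tau\}+\sum_{k<n}\delta_k, \tag{2.2}$$
$$\|x_{n+1}-M_{\alpha_n,\beta_n}x_n\|\le\delta_n+\mu\lambda_n(\kappa r_n+\|Fp\|). \tag{2.3}$$

For a given $n$ and $j\ge0$, define
$$I_j=\{k\in\mathbb Z:2^j\le n-k<2^{j+1}\},\qquad E_j=\sum_{k\in I_j}\delta_k,\qquad V_n=\Big(\sum_{j\ge0}2^{-j}E_j^2\Big)^{1/2}.$$

**Lemma 2.2.** *(i) $\frac12V_n\le\Lambda_n\le4V_n$, and $\sum_{k<n}\delta_k\le\sqrt n\,\Lambda_n$.*

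*(ii) $\Lambda_n$ and $V_n$ are monotone and subadditive in $\{\delta_k\}$. Changing finitely many $\delta_k$ changes them by $o(1)$.*

*(iii) If $\sum\delta_n^2<\infty$ or $\sqrt n\,\delta_n\to0$, then $\Lambda_n\to0$. For nonincreasing tolerances, $\Lambda_n\to0$ implies $\sqrt n\,\delta_n\to0$.*

*Proof.* Put $D_m=\delta_{n-1}+\dots+\delta_{n-m}$. The terms of $\Lambda_n^2$ with $2^{j+1}\le m<2^{j+2}$ sum to at least $2^{-j-2}E_j^2$. Those with $2^j\le m<2^{j+1}$ sum to at most
$$\Big(\sum_{i\le j}2^{-(j-i)/2}\,2^{-i/2}E_i\Big)^2.$$
Young's convolution inequality and $\sum_{i\ge0}2^{-i/2}<4$ give $\Lambda_n\le4V_n$. The terms with $m\ge n$ sum to at least $D_n^2/n$. This proves (i).

Part (ii) follows from the triangle inequality, because a fixed $\delta_k$ contributes $O(n^{-1/2})$.

By Cauchy–Schwarz, $V_n^2\le\sum\delta_k^2$. For nonincreasing tolerances, $D_m/m$ is nondecreasing for $m\le n$, so $n\delta_n^2\le\Lambda_n^2\le2D_n^2/n$. In particular, $\Lambda_n^2\le8$ for $\delta_k=(k+1)^{-1/2}$. Together with (ii), these bounds give (iii). □

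The next lemma replaces boundedness in finite dimensions. Its strict inequality is the paracontraction property of [7]. The passage to a backward orbit is familiar for bounded pseudo-trajectories [2]. The new point is estimate (2.4), which bounds that orbit even when the sequence is unbounded.

**Lemma 2.3.** *Let $S$ be a nonempty closed convex subset of a finite dimensional normed space $X$. Let $M_\pi:X\to X$ be nonexpansive mappings, indexed by a compact metric space, such that $(\pi,x)\mapsto M_\pi x$ is continuous. Suppose that each $M_\pi$ fixes every point of $S$ and that*
$$\|M_\pi x-p\|<\|x-p\|\qquad(x\notin S,\ p\in S).$$
*If $\varepsilon_n=\|x_{n+1}-M_{\pi_n}x_n\|\to0$, then every cluster point of $\{x_n\}$ belongs to $S$.*

*Proof.* We may assume that $0\in S$. Define
$$\varphi(x)=\sup_{p\in S}\big(\|p\|-\|x-p\|\big)_+,\qquad W(x)=\|x\|-2\varphi(x).$$
Then $\varphi$ is $1$-Lipschitzian, $0\le\varphi(x)\le\|x\|$, and $\varphi(M_\pi x)\ge\varphi(x)$. Hence $W$ is $3$-Lipschitzian and $W(M_\pi x)\le W(x)$.

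Let $\Sigma$ be the set of unit vectors $v$ such that $\|v-u\|\ge\frac12$ for every unit vector $u$ with $\mathbb R_+u\subset S$. The compact sets $\{v\in\Sigma:Rv\in S\}$ decrease as $R$ increases, and their intersection is empty. So one of them is empty. For this $R>0$, compactness gives $\gamma>0$ such that $\|M_\pi(Rv)\|\le R-\gamma$ for all $\pi$ and all $v\in\Sigma$.

Suppose that $W(x)\ge R$. Then $\|x\|\ge R$ and $\varphi(x)\le\|x\|/2$. Taking $p=\|x\|u$ in the definition of $\varphi$ shows that $v=x/\|x\|\in\Sigma$. Therefore
$$\|M_\pi x\|\le\|x-Rv\|+\|M_\pi(Rv)\|\le\|x\|-\gamma,$$
and so $W(M_\pi x)\le W(x)-\gamma$. Once $3\varepsilon_n\le\gamma$, it follows that $W(x_{n+1})\le\max\{W(x_n),R+\gamma\}$. Thus, for some constant $B$,
$$\|x_n\|\le B+2\varphi(x_n)\qquad(n\ge0). \tag{2.4}$$

Let $x_{n_i}\to z$. Since $\varphi(x_n)\le\varphi(x_{n+1})+\varepsilon_n$, (2.4) gives $\limsup_i\|x_{n_i-k}\|\le B+2\|z\|$ for each fixed $k$. A diagonal argument yields a bounded sequence $\{z_k\}$ and indices $\rho_k$ with $z_0=z$ and $z_{k-1}=M_{\rho_k}z_k$. The norms $\|z_k\|$ are nondecreasing, so they converge.

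Along a subsequence, $z_k\to q$ and $\rho_k\to\rho$. Then $\|M_\rho q\|=\|q\|$, whence $q\in S$. Finally, $\|z-q\|\le\|z_k-q\|$ for all $k$, so $z=q$. □

The last two lemmas concern the inexact Krasnosel'skii–Mann iteration of a nonexpansive mapping $N$ on a Hilbert space:
$$x_{k+1}=(1-\theta_k)x_k+\theta_kNx_k+e_k,\qquad\|e_k\|\le\delta_k. \tag{2.5}$$
We write $G=I-N$. Nonexpansiveness is equivalent to
$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2. \tag{2.6}$$

**Lemma 2.4.** *Let $0<b\le\theta_k\le1-b$. Let $\{v_k\}$ and $\{v_k'\}$ satisfy (2.5) without errors, with $\|v_0'-v_0\|\le E$. Then, for $m\ge1$,*
$$\|Gv'_m\|^2\le\Big(1+\frac1m\Big)\|Gv_0\|^2+\frac{14E^2}{b^3m}.$$

*Proof.* Put $g_k=Gv_k$, $g_k'=Gv_k'$, $d_k=v_k'-v_k$, $s=\|g_0\|$ and $\Delta_k=\|g_k-g_{k-1}\|$. Applying (2.6) to the pairs $(v_k',v_k)$ and $(v_k,v_{k-1})$ gives
$$\|d_{k+1}\|^2\le\|d_k\|^2-b\theta_k\|g_k'-g_k\|^2,\qquad\|g_k\|^2\le\|g_{k-1}\|^2-b\Delta_k^2. \tag{2.7}$$
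Likewise, $\|g_k'\|$ is nonincreasing.

Let $t_k=\sum_{i=k}^{m-1}\theta_i$ and $w_k=\sum_{i=k}^{m-1}\theta_it_i$, so that $w_k\ge t_k^2/2$. Since $d_k-d_{k+1}=\theta_k(g_k'-g_k)$, expanding $\sum_{k<m}\theta_kt_k\|g_k'\|^2$ gives
$$w_0\|g_m'\|^2\le\sum_{k<m}\theta_kt_k\|g_k\|^2+2\sum_{k<m}t_k\langle g_k,d_k-d_{k+1}\rangle+\sum_{k<m}\theta_kt_k\|g_k'-g_k\|^2.$$
By (2.7), the first sum is at most $w_0s^2-\frac b2\sum_{k=1}^mt_k^2\Delta_k^2$, and the third is at most $t_0E^2/b$. Summation by parts turns the second sum into
$$t_0\langle g_0,d_0\rangle+\sum_{k=1}^m\big\langle t_k(g_k-g_{k-1})-\theta_{k-1}g_{k-1},d_k\big\rangle\le2t_0sE+E\sum_{k=1}^mt_k\Delta_k.$$
As $2Et_k\Delta_k-\frac b2t_k^2\Delta_k^2\le2E^2/b$, we obtain
$$w_0\|g_m'\|^2\le w_0s^2+4t_0sE+(2m+t_0)E^2/b.$$
Divide by $w_0\ge t_0^2/2$ and use $bm\le t_0\le m$:
$$\|g_m'\|^2\le s^2+\frac{8sE}{bm}+\frac{6E^2}{b^3m}.$$
The assertion follows from $8sE/b\le s^2+16E^2/b^2$ and $b\le\frac12$. □

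In the following construction, the errors of one dyadic block build a travelling bump in $\ell^2$. Shortly before time $n$, the bump leaves through the first coordinate and its energy passes to a scalar variable.

**Lemma 2.5.** *Let $0<b\le\theta_k\le\frac12$. Fix $n$ and $j$ with $\ell:=2^{j/2}\ge13/b$ and $E:=E_j>0$. There exist a number $\sigma\ge bE/(52\ell)$, a nonexpansive mapping $N$ on $\ell^2(\mathbb N)\oplus\mathbb R$, and errors $\|e_k\|\le\delta_k$ vanishing for $k\notin I_j$, such that:*

*(i) the scalar component of $Nx$ is always nonnegative, and $N(0,\xi)=(0,(\xi-\sigma)_+)$ for all $\xi\in\mathbb R$;*

*(ii) iteration (2.5) with $x_0=0$ gives $x_n=(f,\sigma)$, where $\|f\|\le2\sigma/(b\sqrt\ell)$.*

*Proof.* Put $L=\lceil10\ell\rceil$, $h=E/\sqrt L$ and $\rho=10h/L^2$. For $\sigma\ge0$, to be chosen later, define
$$N(f,\xi)=\Big(\big((f(i+1)-\rho)_+\big)_{i\ge1},\ \Big(\sqrt{\xi_+^2+(f(1)-\rho)_+^2}-\sigma\Big)_+\Big).$$
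This mapping is nonexpansive and satisfies (i).

Let $k_0$ be the least nonnegative element of $I_j$, and let $t_k=\sum_{i=k}^{n-1}\theta_i$. Then $t_{k_0}\le\ell^2$, and $t_k\ge b\ell^2>L+1$ for nonnegative $k\in I_j$.

Let $\psi(s)=\sin^2(\pi s/L)$ on $[0,L]$ and $\psi=0$ elsewhere. Its derivative is $20L^{-2}$-Lipschitzian, so for $0\le\theta\le1$
$$|(1-\theta)\psi(s)+\theta\psi(s-1)-\psi(s-\theta)|\le10\theta/L^2. \tag{2.8}$$
For nonnegative $k\in I_j$, take
$$e_k=\Big(\big(\delta_kL^{-1/2}\psi(t_{k+1}-i)\big)_{i\ge1},\,0\Big).$$
At most $L$ entries are nonzero, so $\|e_k\|\le\delta_k$.

Write $x_k=(f_k,\xi_k)$. All coordinates are nonnegative, and $f_k$ does not depend on $\sigma$. Let $h_k=L^{-1/2}\sum_{i\in I_j,\,i<k}\delta_i\le h$. We claim that, for $k_0\le k\le n$ and $i\ge1$,
$$-2\rho(t_{k_0}-t_k)\le f_k(i)-h_k\psi(t_k-i)\le\rho. \tag{2.9}$$
This is clear for $k=k_0$. Suppose that it holds for $k$. Then
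$$f_k(i+1)-\rho\le(f_k(i+1)-\rho)_+\le h_k\psi(t_k-i-1).$$
Insert these bounds in
$$f_{k+1}(i)=(1-\theta_k)f_k(i)+\theta_k(f_k(i+1)-\rho)_++(h_{k+1}-h_k)\psi(t_{k+1}-i),$$
and apply (2.8). The difference $f_{k+1}(i)-h_{k+1}\psi(t_{k+1}-i)$ is at most $(1-\theta_k)\rho+\theta_k\rho$, and at least $-2\rho(t_{k_0}-t_k)-2\theta_k\rho$. This proves (2.9).

Put $q_k=(f_k(1)-\rho)_+$. By (2.9), $q_k=0$ while $t_k\ge L+1$. At least $L$ indices satisfy $t_k-1\in[L/4,3L/4]$, and they all come after $I_j$. For these indices $h_k=h$, and $q_k\ge h/2-h/5-\rho\ge h/4$. Hence $\sum_{k<n}q_k^2\ge E^2/16$.

The scalar variable satisfies
$$\xi_{k+1}=(1-\theta_k)\xi_k+\theta_k\Big(\sqrt{\xi_k^2+q_k^2}-\sigma\Big)_+.$$
For $\sigma=0$, convexity of the Euclidean norm gives $\xi_{k+1}^2\ge\xi_k^2+\theta_k^2q_k^2$, so $\xi_n(0)\ge bE/4$. Each step is nonexpansive in $\xi_k$, and introducing $\sigma$ changes it by at most $\theta_k\sigma$. Only the steps with $t_k<L+1$ matter. Thus
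$$\xi_n(\sigma)\ge bE/4-(L+1)\sigma.$$
The function $\xi_n(\sigma)$ is continuous and nonincreasing, so we can choose $\sigma>0$ with $\xi_n(\sigma)=\sigma$. Then $\sigma\ge bE/(4(L+2))\ge bE/(52\ell)$.

Finally, $f_n(i)=0$ for $i>t_{k_0}$, and $0\le f_n\le\rho$ by (2.9). Hence
$$\|f_n\|\le\rho\ell\le\frac{E}{10\ell\sqrt L}\le\frac{2\sigma}{b\sqrt\ell}.\qquad\square$$

## 3. Main results

We begin with finite dimensions, where no condition on $\beta_{n+1}-\beta_n$ is needed.

**Theorem 3.1.** *Assume (P).*

*(i) If $\dim H<\infty$, $\{\lambda_n\}$ is nonincreasing and $\delta_n\to0$, then every sequence generated by (1.2) satisfies (C).*

*(ii) If $H\ne\{0\}$ and $\delta_n\not\to0$, then for some $T$ with $\Omega=\{0\}$, algorithm (1.1) generates a sequence with a nonzero strong cluster point.*

*Proof.* (i) We first show that $\lambda_nr_n\to0$. If $\sum\lambda_n<\infty$, monotonicity gives $n\lambda_n\to0$, while $r_n=o(n)$ by (2.2). If $\sum\lambda_n=\infty$, then (2.1) gives
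$$\lambda_{n+1}r_{n+1}\le(1-a^2\tau\lambda_n)\lambda_nr_n+\lambda_n\big(\lambda_n\mu\|Fp\|+\delta_n\big).$$
By [12], a nonnegative sequence with $u_{n+1}\le(1-s_n)u_n+o(s_n)$, $s_n\in[0,1]$ and $\sum s_n=\infty$ tends to zero. So $\lambda_nr_n\to0$ in this case too.

By (2.3), $\|x_{n+1}-M_{\alpha_n,\beta_n}x_n\|\to0$. For $(\alpha,\beta)\in[a,1]\times[a,1-a]$, the mappings $M_{\alpha,\beta}$ are averaged and have fixed point set $S$. They therefore satisfy the hypotheses of Lemma 2.3.

(ii) Take $J_c=0$, so that $x_{n+1}=(1-\alpha_n)x_n+e_n$. Choose $u\ne0$ with $\|u\|<\limsup\delta_n$. Put $e_n=u$ at a sufficiently sparse sequence of indices with $\delta_n\ge\|u\|$, and $e_n=0$ otherwise. Then $u$ is a strong cluster point. □

The proof in [5] obtains (C) by showing that the residuals tend to zero. Theorem 3.1 cannot be proved in that way.

**Example 3.1.** Let $H=\mathbb C\times\mathbb R$ and $\omega_i=2^{-i}$. Starting with $z_1=1$, choose successively $h_1,z_2,h_2,\dots>0$ so that $2z_ih_i+h_i^2\le\omega_i^4$ for all $i$, and for $i\ge2$
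$$h_i\le h_{i-1}/2,\qquad(z_i-z_{i-1})h_{i-1}\ge8\omega_i^{-2}.$$
Let $N$ fix the half-axis $\{0\}\times[0,\infty)$, and put
$$N(\zeta,z_i)=\big((1-\omega_i^2)e^{\mathrm i\omega_i}\zeta,\ z_i+h_i\big)\qquad(\omega_i\le|\zeta|\le1/\omega_i).$$
The first condition makes $N$ nonexpansive between each annulus and the half-axis. Between annulus $i$ and an earlier one, the squared vertical distance decreases by at least $4\omega_i^{-2}$, which bounds the squared horizontal distance of the images. So $N$ has a nonexpansive extension, and we take $J_c=(I+N)/2$.

On annulus $i$, an exact step of (1.1) changes $|\zeta|$ by at most $2\omega_i$ and the height by at most $\omega_i$. Errors of size at most $4\omega_i$ can therefore lead the iterates from the axis to $|\zeta|=1/\omega_i$, back again, and along the axis to height $z_{i+1}$. Then $e_n\to0$, but $\limsup\|x_n-J_cx_n\|\ge\frac12$.

We next determine the worst-case residual.

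**Theorem 3.2.** *Let $0<b\le\theta_k\le1-b$. If $N:H\to H$ is nonexpansive and has a fixed point $p$ with $\|x_0-p\|\le R$, then (2.5) satisfies*
$$\|x_n-Nx_n\|\le26\,b^{-3/2}\Big(\frac R{\sqrt{n+1}}+\Lambda_n\Big). \tag{3.1}$$
*Conversely, let $\dim H=\infty$. For every $n$, $R$, $\{\theta_k\}$ and $\{\delta_k\}$, there are a linear isometry $N$, a point $x_0$ with $\|x_0\|\le R$, and errors within the tolerances such that*
$$\|x_n-Nx_n\|\ge\frac1{15}\Big(\frac R{\sqrt{n+1}}+\Lambda_n\Big).$$

*Proof.* Extend the iteration backwards by $x_k=p$ and $\theta_k=\frac12$ for $k<0$, regarding $x_0-p$ as an error at time $-1$. Let $\tilde E_j$ and $\tilde V$ denote $E_j$ and $V_n$ computed with $\delta_{-1}=R$. By Lemma 2.2(i),
$$\frac15\Big(\frac R{\sqrt{n+1}}+\Lambda_n\Big)\le\tilde V\le2\Big(\frac R{\sqrt{n+1}}+\Lambda_n\Big). \tag{3.2}$$

Put $n_j=n+1-2^j$, so that $I_j=\{k:n_{j+1}\le k<n_j\}$. Let $z_j$ be the point reached at time $n_j$ by the exact iteration started from $x_{n_{j+1}}$ at time $n_{j+1}$. Then $\|z_j-x_{n_j}\|\le\tilde E_j$, and $s_j:=\|Gz_j\|$ vanishes for large $j$.

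For $j\ge1$, apply Lemma 2.4 with $m=2^{j-1}$ to the exact orbits starting from $z_j$ and $x_{n_j}$ at time $n_j$. The second orbit ends at $z_{j-1}$, so
$$s_{j-1}^2\le(1+2^{1-j})s_j^2+28\,b^{-3}2^{-j}\tilde E_j^2.$$
Since $\prod_{j\ge1}(1+2^{1-j})<5$, we get $s_0^2\le140\,b^{-3}\tilde V^2$. Hence
$$\|Gx_n\|\le s_0+2\tilde E_0\le13\,b^{-3/2}\tilde V,$$
and (3.1) follows from (3.2).

For the converse, take $p=0$ and mutually orthogonal copies of $\mathbb C$, indexed by $j\geq0$. Let $N$ rotate copy $j$ through the angle $\omega_j=2^{-j/2}$ and fix the orthogonal complement of all copies. Put the errors of block $I_j$, including the one at time $-1$, into copy $j$.

Up to time $n$, such an error is multiplied by fewer than $2^{j+1}$ factors $1-\theta_k+\theta_ke^{\mathrm i\omega_j}$. Each factor has squared modulus at least $1-2^{-j-2}$, so their product has modulus at least $1/\sqrt2$. Give the errors their full size, with phases that align at time $n$. Since $|1-e^{\mathrm i\omega_j}|\ge\omega_j/2$, we obtain $\|Gx_n\|^2\ge\tilde V^2/8$. Now use (3.2). □

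Both remaining constructions use the following observation. Suppose that the exact steps are nonexpansive and fix $0$, and that $\sum\delta_n=\infty$. Then errors directed towards the origin bring any iterate exactly to $0$ in finitely many steps. We call this a *reset*.

**Theorem 3.3.** *Assume (P).*

*(i) If $\beta_n=\beta$ is constant, $\lambda_n=O(1/n)$ and $\Lambda_n\to0$, then every sequence generated by (1.2) satisfies $\|x_n-U_\beta x_n\|\to0$ and (C).*

*(ii) Let $\dim H=\infty$ and $\Lambda_n\not\to0$. For every $\{\alpha_n\}\subset[a,1]$ there is a maximal monotone $T$ with $0\in\Omega$ for which (1.1) generates a sequence with a strong cluster point outside $\Omega$.*

*Proof.* (i) By (2.2) and Lemma 2.2(i), $r_n=o(\sqrt n)$. So the right side of (2.3) is $\delta_n+o(n^{-1/2})$. By Lemma 2.2, the quantity (1.3) tends to zero for these enlarged tolerances as well.

Write $U_\beta=(1-\nu)I+\nu N$ with $\nu=1/(2-\beta)$ and $N$ nonexpansive. Then (1.2) is an instance of (2.5) with $\theta_n=\nu\alpha_n\in[a/2,\nu]$ and the enlarged tolerances. Theorem 3.2 gives $x_n-Nx_n\to0$, and Lemma 2.1(iv) gives (C).

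(ii) By Theorem 3.1(ii), we may assume that $\delta_n\to0$. By Lemma 2.2(iii), $\sum\delta_n=\infty$. We construct a nonexpansive $N$ and take $J_c=(I+N)/2$. Then (1.1) is (2.5) with $\theta_n=\alpha_n/2\in[b,\frac12]$, where $b=a/2$. Choose $0<\varepsilon<\limsup V_n$ and put $\sigma=b\varepsilon/52$.

*Step 1: one excursion.* Let a starting time $n'$ be given, together with an integer $j'$ such that $2^{j'/2}\ge13/b$. Replace $\delta_k$ by $0$ for $k<n'$. This changes $V_n$ by $o(1)$. The blocks with $j<j'$ also contribute $o(1)$, because $\delta_n\to0$. Hence, for some $n>n'$,
$$\sum_{j\ge j'}2^{-j}E_j^2\ge\varepsilon^2.$$

Apply Lemma 2.5 to each of the finitely many $j\ge j'$ with $E_j>0$, obtaining numbers $\sigma_j$. Let $N'$ be the product of the resulting mappings on the orthogonal sum of their spaces. The blocks are disjoint, so the combined errors respect the tolerances. The vector $w=((0,\sigma_j))_j$ satisfies $\|w\|\ge\sigma$ and
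$$N'(tw)=(t-1)_+w\quad(t\in\mathbb R),\qquad\langle N'x,w\rangle\ge0\quad\text{for all }x,\qquad\|x_n-w\|\le\frac2b\,2^{-j'/4}\|w\|. \tag{3.3}$$
Put $q=\sigma/\|w\|\le1$. Replace $N'$ by $qN'(\cdot/q)$, and multiply $w$, the errors and the iterates by $q$. Then (3.3) holds with $\|w\|=\sigma$. After time $n$, perform a reset.

*Step 2: joining the excursions.* Construct successive excursions with $j'\to\infty$, each starting when the preceding reset ends. Choose a unit vector $u\in H$ and mutually orthogonal, separable, infinite dimensional closed subspaces $Z_i\subset u^\perp$. Identify the space of excursion $i$ isometrically with $H_i=\mathbb Ru\oplus Z_i$, so that $w=\sigma u$. Call its mapping $N_i$. These mappings agree on the common line, because $N_i(tu)=(t-\sigma)_+u$.

Let $x=\xi u+z\in H_i$, with $z\in Z_i$. Comparison with the point $\min\{\xi,\sigma\}u$, which is mapped to $0$, gives
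$$\|N_ix\|^2\le\|z\|^2+(\xi-\sigma)_+^2.$$
Comparison with $(t+\sigma)u$ as $t\to\infty$ gives $\langle N_ix,u\rangle\ge\xi-\sigma$. With (3.3), this yields $\langle N_ix,u\rangle\ge(\xi-\sigma)_+$. Therefore, for $x'=\xi'u+z'\in H_k$ with $k\ne i$,
$$\begin{aligned}\|N_ix-N_kx'\|^2&=\|N_ix\|^2+\|N_kx'\|^2-2\langle N_ix,u\rangle\langle N_kx',u\rangle\\&\le\|z\|^2+\|z'\|^2+\big((\xi-\sigma)_+-(\xi'-\sigma)_+\big)^2\le\|x-x'\|^2.\end{aligned}$$
By Lemma 2.1(i), the $N_i$ have a common nonexpansive extension $N$ to $H$. The excursions form a single sequence satisfying (2.5). By (3.3), $\sigma u$ is a strong cluster point of this sequence. Since $N0=0$ and $N(\sigma u)=0$, we have $0\in\Omega$ and $\sigma u\notin\Omega$. □

**Corollary 3.1.** *Let $\dim H=\infty$ and fix $\{\alpha_n\}\subset[a,1]$. Consider all sequences generated by (1.1), for all maximal monotone $T$ with $\Omega\ne\emptyset$. The following are equivalent:*

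*(i) $\Lambda_n\to0$;*

*(ii) every such sequence satisfies $\|x_n-J_cx_n\|\to0$;*

*(iii) every weak cluster point of every such sequence is a zero of $T$;*

*(iv) every strong cluster point of every such sequence is a zero of $T$.*

*For nonincreasing tolerances, these are equivalent to $\sqrt n\,\delta_n\to0$.*

*Proof.* Theorem 3.3 gives (i)⇒(ii) and (iv)⇒(i). Lemma 2.1(iv) gives (ii)⇒(iii), and (iii)⇒(iv) is immediate. The last assertion is Lemma 2.2(iii). □

Finally, we let $\beta_n$ vary. Then no condition weaker than summability suffices, even if $\{\beta_n\}$ converges.

**Theorem 3.4.** *(i) Assume (P), $\sup\alpha_n<1$ and $\beta_{n+1}-\beta_n\to0$. If $\sum\delta_n<\infty$, then every sequence generated by (1.2) satisfies (C).*

*(ii) Let $\dim H=\infty$ and $\sum\delta_n=\infty$. There are a maximal monotone $T$ and a linear isometry $A$ with $0\in S$, and parameters $\beta_n\in[\frac14,\frac13]$ with $\beta_n\to\frac14$, such that (1.2) with $\alpha_n=\frac12$ and $\lambda_n=0$ generates a sequence with a strong cluster point outside $S$.*

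*Proof.* (i) The sequence is bounded by (2.2). Under these assumptions on the parameters, (C) is established for bounded sequences with $e_n\to0$ in the proof of [5, Theorem 3.1].

(ii) We accumulate errors in a very slow rotation. Small changes of $\beta_n$ then pass the accumulated energy through faster and faster rotations.

*Step 1: the operators.* A *chain* is a space $\mathbb C^K$ with coordinates $z_k=s_k+\mathrm it_k$, together with numbers $0<\sigma\le\frac1{12}$ and $0<\omega_1<1$. Put $\omega_{k+1}=\omega_k^{3/2}$. For $k\ge0$, put $b_k=\frac14$ if $k$ is even and $b_k=\frac14+\sigma$ if $k$ is odd.

We work in the orthogonal sum of a real line, with coordinate $\xi$, and countably many chains. This sum is embedded in $H$, and all mappings act as the identity on its orthogonal complement.

Let $A$ multiply $z_k$ by $e^{\mathrm i\omega_k}$, and let $L$ multiply $z_k$ by $1-b_k+b_ke^{-\mathrm i\omega_k}$. Both leave $\xi$ unchanged. Put $v_k=(2\omega_k-\omega_k^2)^{1/2}t_k$ and $v_{K+1}=0$, and define $Q$ by
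$$t_k\mapsto(1-\omega_k)t_k,\qquad s_k\mapsto\sqrt{s_k^2+v_{k+1}^2},\qquad\xi\mapsto\Big(\Big(\xi^2+\sum_{\text{chains}}v_1^2\Big)^{1/2}-1\Big)_+.$$
The map $t_k\mapsto((1-\omega_k)t_k,v_k)$ is an isometry, and the norms are taken over disjoint groups of coordinates. Hence $Q$ is nonexpansive. If the subtraction of $1$ is omitted, $Q$ also preserves norms.

Both $L$ and $\frac23I+\frac13Q$ are $\frac13$-averaged. By Lemma 2.1, $J_c=(\frac23I+\frac13Q)L$ is the resolvent of a maximal monotone operator, and $0\in S$. An exact step of (1.2) is
$$\Phi_\beta x=\tfrac12x+\tfrac13x'+\tfrac16Qx',\qquad x'=L((1-\beta)x+\beta Ax). \tag{3.4}$$
The sum of the real line and any one chain is invariant under $\Phi_\beta$, so we may design the chains successively.

In a given chain, let $u_k$ be the unit vector of the coordinate $s_k$. Write $s_0=\xi$, with unit vector $u_0$. If $\beta=b_k$, the passage from $x$ to $x'$ multiplies $z_k$ by the real number
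$$|1-b_k+b_ke^{\mathrm i\omega_k}|^2\in[1-\omega_k^2,1]. \tag{3.5}$$

*Step 2: one transfer.* In this step, $C$ denotes positive constants depending only on $\sigma$, and $\omega_1$ is sufficiently small in terms of $\sigma$. Let $m_k=\lceil\omega_k^{-7/6}\rceil$. We claim that for $2\le k\le K$ there is $\gamma_k\in[1-C\omega_k^{1/6},1]$ such that
$$\big\|\Phi_{b_{k-1}}^{m_k}(ru_k)-\gamma_kru_{k-1}\big\|\le\omega_k^2r\qquad(r\ge0). \tag{3.6}$$
We also claim this for $k=1$ when the subtraction of $1$ in $Q$ is omitted.

Write $\omega=\omega_k$. By (3.5), only $z_k$ and $\zeta:=s_{k-1}\ge0$ can be nonzero along this orbit. The orbit has norm at most $r$. The passage to $x'$ multiplies $z_k$ by $1\pm\mathrm i\sigma\omega+O(\omega^2)$, and it multiplies $\zeta$ by a number $q\in[1-\omega^{4/3},1]$.

On the cone $|t_k|\le s_k$, the step acts on $(s_k,t_k)$ by a fixed matrix
$$B=I-\frac\omega2\begin{pmatrix}0&\pm\sigma\\\mp\sigma&1/3\end{pmatrix}+O(\omega^2).$$
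Since $\sigma<\frac16$, $B$ maps $(1,1)$ and $(1,-1)$ into the cone, so the cone is invariant. The displayed constant matrix has distinct positive eigenvalues. Therefore
$$\|B^{m_k}\|\le Ce^{-\omega m_k/C}\le\omega^2.$$

It remains to estimate the loss of norm. Let $D\ge0$ be the amount by which $Q$ increases the $\zeta$-coordinate of $x'$ in a given step. Then $D\le\sqrt{2\omega}\,r$, and the new value of $\zeta$ is at least $\zeta-\omega^{4/3}r+D/6$. Summing over the $m_k$ steps gives $\sum D\le Cr$. Hence $\sum D^2\le C\omega^{1/2}r^2$.

The three vectors $x$, $x'$ and $Qx'$ in (3.4) have squared norms at least $\|x\|^2-C\omega^{4/3}r^2$. Their mutual distances are at most $C\omega r+D$. By the identity for the squared norm of a convex combination, one step decreases $\|x\|^2$ by at most $C(\omega^{4/3}r^2+D^2)$. The total decrease is at most $C\omega^{1/6}r^2$.

At the end $|z_k|\le\omega^2r$, and so $\zeta\ge(1-C\omega^{1/6})r$. By positive homogeneity, $\gamma_k=\zeta/r$ does not depend on $r>0$. This proves (3.6).

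*Step 3: one excursion.* Suppose that $x_{n'}=0$, and fix $\sigma$. Choose $\omega_1$ so small that, with $r=\omega_1^{-3/2}$,
$$\prod_{k\ge1}(1-C\omega_k^{1/6})\ge\tfrac12,\qquad\frac r2-m_1\ge2,\qquad r\sum_{k\ge1}\omega_k^2\le\sigma.$$
Next choose $n''$ with $\sum_{n'\le n<n''}\delta_n\ge2r$. Then choose $K$ with $(n''-n')\omega_K^2\le\frac12$.

Use $\beta_n=b_K$ for $n'\le n<n''$. By (3.5), the errors $\delta_nu_K$ would lead to a multiple of $u_K$ of norm at least $r$. After scaling them by a common factor at most $1$, we have $x_{n''}=ru_K$.

Now use no errors and, for $k=K,K-1,\dots,1$, perform $m_k$ steps with $\beta_n=b_{k-1}$. In the last transfer, the subtraction of $1$ does not affect the chain, and it changes the final value of $\xi$ by at most $m_1/6$. By (3.6) and nonexpansiveness, the resulting iterate lies within $\sigma$ of a point $\xi u_0$ with $\xi\ge2$.

For $\xi\ge1$ we have $\Phi_\beta(\xi u_0)=(\xi-\frac16)u_0$. Continuing with $\beta_n=\frac14$, we therefore come within $\sigma$ of the segment $[u_0,2u_0]$. Then we perform a reset.

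Repeat this with new chains and with $\sigma\to0$. Then $\beta_n\to\frac14$, and the sequence has a strong cluster point $\xi u_0$ with $1\le\xi\le2$. Since $J_c(\xi u_0)=(\xi-\frac13)u_0$, this point is not in $S$. □

**Remark 3.1.** The monotonicity of $\{\lambda_n\}$ cannot simply be omitted from Theorem 3.1. Take $H=\mathbb C$, $A=I$, $Fz=(1+\mathrm i)z$, $\mu=\alpha_n=\beta_n=\frac12$, and $J_c=I-P_{[0,1]}$, where $P_{[0,1]}$ is the metric projection onto $[0,1]$. Then $S=\{z:\operatorname{Re}z\le0\}$.

For small fixed $\lambda>0$, the exact step is a contraction fixing $0$. It differs from multiplication by $1-\lambda(1+\mathrm i)/8$ by a bounded continuous mapping, so it is onto by Brouwer's theorem. A backward orbit of the point $1$ tends to infinity, and the increments of its argument tend to a small nonzero constant. Hence it meets $S$.

With $\lambda_n=0$, arbitrarily small errors lead from $1$ to $0$ and then through $S$ to this meeting point. With $\lambda_n=\lambda$ and no errors, the iteration then returns to $1$. Repeating this with $\lambda\to0$ and errors tending to zero makes $1\notin S$ a cluster point.

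**Remark 3.2.** Lemma 2.3 and Theorem 3.2 apply to the inexact iteration of any averaged mapping with a fixed point. They therefore cover the forward–backward and Douglas–Rachford iterations with fixed parameters in the averaged range. In the proof of Theorem 3.1, one may also include $c$ in the compact index set. That theorem thus remains valid when $J_c$ is replaced by $J_{c_n}$, with $c_n$ varying arbitrarily in a compact subinterval of $(0,\infty)$.
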